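# Structured p-facility location problems on the line: a dichotomy beyond unimodal costs

Claude

*Autonomous unpublished manuscript*

**Abstract**

The $p$-facility location problem on the line is polynomially solvable for unimodal service costs, whereas bimodal costs can encode Node Cover. We classify the cost structures that contain the unimodal one, where a structure is a restriction on the level sets of the service costs. The deciding parameter $w$ is the largest treewidth of a graph formed by the line and a matching hidden in the level sets. If $w=n^{o(1)}$, the problem with $n$ sites and $m$ customers can be solved exactly in $O(mn^2)+2^{n^{o(1)}}$ operations. If $w\ge n^{\varepsilon}$, it is strongly NP-hard under nonuniform reductions, already on instances that are Node Cover problems. Assuming that planar Node Cover on $k$ nodes requires circuits of size $2^{k^{\Omega(1)}}$, the condition $w=n^{o(1)}$ is both necessary and sufficient for a running time of $2^{n^{o(1)}}$ times a polynomial in the input length.

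*Keywords:* Facility location; Computational complexity; Treewidth; Dichotomy

## 1. Introduction

We study the $p$-facility location problem on the line when a service cost may have several modes. Hsu, Lowe and Tamir [15] solved the problem in polynomial time for unimodal costs. They observed that bimodal costs already express Node Cover, and on this ground they described the unimodal case as "maximal" among the cases known to be polynomial. This leaves two questions. Which enlargements of the unimodal model are hard? Can an enlargement be hard for a reason other than Node Cover?

We answer both questions for every enlargement defined by allowing additional level sets, taking "hard" to mean that no $2^{n^{o(1)}}$ algorithm exists. Under a complexity assumption stated below, an enlargement is hard exactly when the Node Cover instances inside it reach treewidth $n^{\varepsilon}$, for some $\varepsilon>0$ and infinitely many $n$. The main work is an unconditional algorithm for all the remaining structures. It allows any number of modes and needs no decomposition as input. It is not polynomial, and we do not know whether bounded $w$ implies polynomial solvability.

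Several of our tools are borrowed. The proof of Lemma 3 extracts a small barrier from many almost disjoint separators by distance layering, as in Chudnovsky, Codsi, Fischer and Lokshtanov [9]. Branching on elements of large influence follows Gartland and Lokshtanov [13], and the replacement of a distribution by a short sample follows Althöfer [3]. The nonuniform reduction through grid minors follows Chandrasekaran, Srebro and Harsha [6].

## 2. The model

Let $V=\{1,\dots,n\}$, $n\ge4$, be the potential sites in their order on the line. Opening site $j$ costs $f_j\ge0$. There are $m$ customers, and serving customer $i$ from site $j$ costs $c_{ij}\in[0,\infty]$. Each customer has a finite cost at some site. We seek a nonempty set $S\subseteq V$, $|S|\le p$, minimizing

$$\sum_{j\in S}f_j+\sum_{i=1}^m\min_{j\in S}c_{ij}.$$

A *level set* is a nonempty set $\{j:c_{ij}\le t\}$, where $t\in[0,\infty]$. The costs are unimodal exactly when every level set is an interval.

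We use the standard transformation to a covering problem (see [16]). Let $t_1<\dots<t_s$ be the distinct costs of a customer. The customer pays $t_1$, and also pays $t_{h+1}-t_h$ for each $h<s$ such that $S$ misses the level set of $t_h$. Give $V$ itself an infinite penalty. Up to a constant, the objective is then

$$\sum_{j\in S}f_j+\sum_{L\in\mathcal L:\;L\cap S=\emptyset}\pi_L, \tag{1}$$

where $\mathcal L$ is the family of distinct level sets and $\pi_L\in[0,\infty]$. The transformation takes $O(mn^2)$ operations.

Let $M=\{a_1b_1,\dots,a_kb_k\}$ be a set of disjoint pairs of sites, and let $U$ be the set of their $2k$ ends. We say that $M$ is *hidden* in $\mathcal L$ if there are sets $L_1,\dots,L_k\in\mathcal L$ with

$$L_h\cap U=\{a_h,b_h\},\qquad h=1,\dots,k.$$

Let $G(M)$ be the path $1,2,\dots,n$ together with the edges of $M$. The *width* $w(\mathcal L)$ is the largest treewidth of $G(M)$ over all hidden matchings, including the empty one.

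When only the sites in $U$ are available, a customer who requires $L_h$ acts as an edge in a Node Cover problem. Unimodal customers supply the edges between consecutive sites of $U$. Thus $w$ measures the Node Cover instances that the level sets can express. A family of intervals has width at most 2, since its graphs $G(M)$ are outerplanar.

**Theorem 1.** *An instance whose level sets have width $w$ can be solved exactly in $O(mn^2)+2^K$ operations, where*

$$K=2^{O\left(\sqrt{\log n\,\log(w\log n)}\right)}.$$

*The algorithm is deterministic and need not be given $w$.*

A *cost structure* is a sequence $\mathcal F=(\mathcal F_n)$, where $\mathcal F_n$ is a family of subsets of $\{1,\dots,n\}$ that contains all intervals. Let $P(\mathcal F)$ be the location problem restricted to instances with $\mathcal L\subseteq\mathcal F_n$, and put $w_n=w(\mathcal F_n)$. Write $\tau(H)$ for the minimum size of a node cover of a graph $H$.

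**Theorem 2.** *There is an absolute constant $\delta>0$ with the following property. Whenever $w_n$ is sufficiently large, there is an advice string of length polynomial in $n$, depending only on $\mathcal F_n$. Given this string and a planar graph $H$ with maximum degree at most 3 and at most $w_n^{\delta}$ nodes, one can construct in time polynomial in $n$ an instance of $P(\mathcal F)$ whose optimal value is $\tau(H)$ plus a known integer. The instance has $n$ sites, and all its costs lie in $\{0,1,n+1\}$.*

Node Cover is NP-complete on planar graphs of maximum degree 3 [12]. The last part of the classification uses the following assumption. Any positive exponent suffices, and the Exponential Time Hypothesis is not needed.

**(A)** For some $\gamma>0$ and all large $k$, this Node Cover problem on $k$ nodes requires Boolean circuits of size at least $2^{k^\gamma}$.

**Corollary.** *Let $\mathcal F$ be any cost structure.*

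1. *If $w_n=n^{o(1)}$, then $P(\mathcal F)$ can be solved in $O(mn^2)+2^{n^{o(1)}}$ operations.*
2. *If $w_n\ge n^\varepsilon$ for some $\varepsilon>0$ and all large $n$, then $P(\mathcal F)$ is strongly NP-hard under nonuniform polynomial-time reductions.*
3. *Under (A), $P(\mathcal F)$ can be solved in time $2^{n^{o(1)}}$ times a polynomial in the input length if and only if $w_n=n^{o(1)}$.*

Many special cases have faster algorithms. The unimodal problem reappears in voting theory, where an almost linear bound is known [21]. Polynomial algorithms exist for costs that are unimodal on a circle [17], for distances on a tree [23], and for totally balanced covering problems [4]. Point-width [5] gives a general sufficient condition for weighted constraint problems when a decomposition is supplied. Criteria that are also necessary have been given for restrictions on an underlying graph, by Ageev [2] for network location and in [6] for pairwise interactions.

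Our hypothesis gives no single graph to decompose. Each hidden matching has its own separators, and a large level set may meet every side of them. The closest results are the subpolynomial bounds in [9, 10] for graphs that exclude both a wall and a complete bipartite graph as induced minors. These do not apply here, because the incidence graph of sites and level sets can contain large complete bipartite graphs even for unimodal costs. Excluding a grid alone is not enough in general: Bonnet and Chang showed that Independent Set remains NP-hard on graphs with no $5\times5$ grid as an induced minor (see [11]).

## 3. The algorithm

We show that every solution has a short partial description that splits (1) into smaller independent problems. The algorithm tries all such descriptions. For now assume that $w$ is known.

**Lemma 1.** $|\mathcal L|\le(n+1)^{(w+2)^2}$.

**Proof.** Suppose that $\mathcal L$ shatters a set of $(w+2)(w+1)$ sites. Divide the line into $w+2$ intervals, each containing $w+1$ of these sites. Match the sites so that every two intervals are joined by a pair. This matching is hidden, and $G(M)$ has $K_{w+2}$ as a minor, so its treewidth exceeds $w$. Hence no such set is shattered, and the bound follows from Sauer's lemma [20]. □

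Logarithms are to base 2 unless written $\ln$. Fix

$$\ell=\lceil\log n\rceil,\quad \alpha=320(w+1)\ell,\quad d=\left\lceil\sqrt{\frac{\log n}{\log\alpha}}\,\right\rceil,\quad q=\alpha^{3d+1},$$

$$\eta=\frac1{8q^4},\qquad t=\lceil\eta^{-2}\ln(4n)\rceil.$$

Since $w<n$, we have $\log q=O\big(\sqrt{\log n\,\log(w\log n)}\big)$.

The recursion deletes sets from $\mathcal L$ and restricts the remaining sets to a subset of the sites. This increases neither $|\mathcal L|$ nor the width: a matching hidden in the subproblem is hidden in the original problem, and its graph is a minor of the original graph. We therefore keep the parameters fixed. In the rest of this section, $V$ is any nonempty ordered set of at most $n$ sites and $\mathcal L$ is a family on $V$ of width at most $w$.

A *move* is one of the following operations:

- open one site;
- close one site;
- choose a list of $t$ sets from $\mathcal L$, with repetitions allowed, and close every site that belongs to at least $2\eta t$ of them.

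Fix a set $S\subseteq V$. A move *agrees with* $S$ if it opens only sites in $S$ and closes only sites outside $S$.

A *link* is a triple $(a,L,b)$ with $L\in\mathcal L$, $a,b\in L$ and $a<b$. A move *destroys* the link if it opens a site of $L$, or closes $a$ or $b$. A nonempty set $R$ of links is *spread* if every move that agrees with $S$ destroys at most $\eta|R|$ of its links.

**Lemma 2.** *Let $R_1,\dots,R_k$ be spread, where $k\le q^2$. Then there are links $(a_h,L_h,b_h)\in R_h$ such that $a_1b_1,\dots,a_kb_k$ is a hidden matching.*

**Proof.** Let $\phi_h(j)$ be the fraction of links in $R_h$ whose set contains $j$. If $j\in S$, then opening $j$ agrees with $S$, so $\phi_h(j)\le\eta$.

Draw $t$ links independently and uniformly from $R_h$. By Hoeffding's inequality, the sample frequency of a given site $j$ differs from $\phi_h(j)$ by $\eta$ or more with probability at most $2e^{-2t\eta^2}<1/n$. Hence some sample has error less than $\eta$ at every site. The move defined by its $t$ sets closes no site of $S$, and it closes every site of

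$$D_h=\{j:\phi_h(j)\ge3\eta\}.$$

This move agrees with $S$. Therefore, for every $g$, at most an $\eta$ fraction of the links in $R_g$ have an end in $D_h$.

Now choose one link from each $R_h$, independently and uniformly. For $g\ne h$,

$$\Pr\big[\{a_g,b_g\}\cap L_h\ne\emptyset\big]\le\eta+2\cdot3\eta=7\eta.$$

There are fewer than $q^4$ ordered pairs $(g,h)$, and $7\eta q^4<1$. So for some choice, no $L_h$ contains an end of another chosen link. In particular the $2k$ ends are distinct, and the matching is hidden. □

Call two disjoint intervals *joined* if some spread set consists of links with one end in each. Let $\mathcal P$ be a partition of $V$ into intervals, called *blocks*. The graph $\Gamma(\mathcal P)$ has the blocks as nodes, and two blocks are adjacent if they are consecutive or joined. These graphs depend on $S$ and are used only in the analysis. They have two properties.

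**(P1)** If $\mathcal P'$ refines $\mathcal P$, then adjacent blocks of $\mathcal P'$ lie in equal or adjacent blocks of $\mathcal P$.

**(P2)** If $\mathcal P$ has at most $q$ blocks, then $\Gamma(\mathcal P)$ has treewidth at most $w$.

The first is immediate. For the second, apply Lemma 2 with one spread set for each joined pair of blocks. Contracting the blocks in the resulting graph $G(M)$ gives $\Gamma(\mathcal P)$.

Property (P2) gives separators made of blocks, which may be very large. The next lemma obtains a separator made of single sites. We use the following standard fact.

**(P3)** Suppose that a graph has treewidth at most $w$ and nonnegative node weights of total $W$. For every positive integer $s$, one can delete at most $(s-1)(w+1)$ nodes so that each remaining component has weight at most $W/s$.

To see this, root a tree decomposition and repeatedly take a lowest bag whose subtree carries remaining weight greater than $W/s$. Delete that bag and set aside all nodes occurring in its subtree. This happens at most $s-1$ times.

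**Lemma 3.** *There are a partition $\mathcal P$ with at most $q$ blocks and a set $F$ of one-site blocks such that every component of $\Gamma(\mathcal P)-F$ contains at most $(1-1/q)|V|$ sites.*

**Proof.** If $|V|\le q$, make every site a block and put all blocks in $F$. Assume that $|V|>q$, and set

$$\rho=2\alpha^d,\qquad N_i=(w+1)\alpha^i,\qquad T_i=20\rho\ell N_{i+1}.$$

Note that $\rho^d>n$.

Start with $\mathcal P=\{V\}$ and $F=\emptyset$. To *process* a set $X$ of blocks, add its one-site blocks to $F$, and split each of its other blocks into two intervals whose sizes differ by at most one. Each site belongs to at most $\ell$ intervals that are ever split.

There are $d$ stages, numbered $0,\dots,d-1$. Stage $i$ has $T_i$ rounds, and each round processes at most $N_i$ blocks. The number of blocks after stage $i$ is therefore at most

$$1+\sum_{j\le i}N_jT_j\le2N_iT_i\le80\ell(w+1)^2\alpha^{3d-1}\le q. \tag{2}$$

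In particular, (P2) applies throughout.

By (P1), a path in the current graph $\Gamma(\mathcal P)-F$ projects to a walk in the graph of any earlier round. Suppose that this walk meets the set $X$ processed in that round. The one-site blocks of $X$ are now in $F$, so some block of the path lies in an interval that was split in that round. Different rounds split different intervals, and a block lies in at most $\ell$ split intervals. We obtain:

**($*$)** If the projections of a path in $\Gamma(\mathcal P)-F$ meet the processed sets of $T$ different rounds, then the path has at least $T/\ell$ blocks.

At the end of stage $i$ we construct disjoint sets $A,Z\subseteq V$, each a union of blocks, with the following properties.

(a) $|A|\ge|V|/q$, $\;|A\cup Z|\le2|V|/3$, and $|Z|\le n/\rho^{i+1}$.

(b) For every refinement $\mathcal P'$ of the current partition with at most $q$ blocks, some set of at most $N_{i+1}$ blocks inside $Z$ meets every path of $\Gamma(\mathcal P')-F$ from $A$ to $V\setminus(A\cup Z)$.

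*The rounds of stage 0.* In each round use (P3) to choose at most $w+1=N_0$ blocks whose deletion leaves components with at most $|V|/2$ sites, and process them. After the last round let $A_0$ be a largest block. Then $|A_0|\ge|V|/q>1$, so $A_0\notin F$.

Say that a site $u$ is *cut off* in a round if, in the graph of that round, every path from the block containing $A_0$ to the block containing $u$ meets the processed set. In each round at least half of the sites are cut off. By averaging, at least a third of the sites are cut off in at least $T_0/4$ rounds. By ($*$), a path in $\Gamma(\mathcal P)-F$ from $A_0$ to such a site has at least $5\rho N_1$ blocks.

Let the *layer* $Y_h$ consist of the blocks at distance $h$ from $A_0$ in $\Gamma(\mathcal P)-F$. It follows that $A_0$ and the layers $Y_1,\dots,Y_{3\rho N_1}$ together contain at most $2|V|/3$ sites.

*The rounds of stage $i\ge1$.* Let $A,Z$ come from the preceding stage. In each round process the set of at most $N_i$ blocks supplied by (b). After the last round put $A_0=A$, and define the layers by distance from the blocks of $A_0$ in $\Gamma(\mathcal P)-F$.

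By ($*$), every path in this graph from $A$ to $V\setminus(A\cup Z)$ has at least $20\rho N_{i+1}$ blocks. Hence $Y_1,\dots,Y_{3\rho N_{i+1}}$ all lie inside $Z$.

*Choosing the new sets.* The rest of the argument is the same in every stage. Write $N=N_{i+1}$. The layers $Y_1,\dots,Y_{3\rho N}$, some of which may be empty, contain at most $n/\rho^i$ sites. By (2), they contain at most $40\rho\ell N_iN$ blocks.

Divide them into $3\rho$ groups of $N$ consecutive layers. Fewer than $\rho$ groups have more than $n/\rho^{i+1}$ sites, and fewer than $\rho$ groups have more than $40\ell N_iN$ blocks. Choose a group $Y_{x+1},\dots,Y_{x+N}$ that exceeds neither bound. Let the new $Z$ be its union, and let the new $A$ be the union of $A_0$ and $Y_1,\dots,Y_x$. Then (a) holds.

To prove (b), put $g=80\ell N_i$, so that $N=4(w+1)g$. More than $N/2$ layers of the group have at most $g$ blocks. Call these layers *thin*.

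Let $\mathcal P'$ be a refinement with at most $q$ blocks. A *crossing* is a path of $\Gamma(\mathcal P')-F$ that lies inside $Z$ and goes from $Y_{x+1}$ to $Y_{x+N}$. By (P1), the layer index changes by at most one at each step of a path. So every crossing meets every layer of the group, and every path of $\Gamma(\mathcal P')-F$ from $A$ to $V\setminus(A\cup Z)$ contains a crossing.

Suppose that there are $k>N$ node-disjoint crossings. Give weight 1 to one node of each, and weight 0 to all other nodes. By (P2) and (P3) with $s=2g$, there is a set $X$ of fewer than $N/2$ nodes such that every component of $\Gamma(\mathcal P')-X$ has weight at most $k/(2g)$.

Some thin layer contains no node of $X$. Each of its blocks is an interval, so the pieces of that block in $\mathcal P'$ form a connected subgraph of $\Gamma(\mathcal P')-X$. The crossings that avoid $X$ all meet this layer, and therefore lie in at most $g$ components. This gives

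$$k-\frac N2<k-|X|\le g\cdot\frac{k}{2g}=\frac k2,$$

contradicting $k>N$. By Menger's theorem, at most $N$ blocks inside $Z$ meet all crossings. This proves (b).

After stage $d-1$ we have $|Z|\le n/\rho^d<1$, so $Z$ is empty. By (b), no path of $\Gamma(\mathcal P)-F$ leaves $A$. A component inside $A$ has at most $2|V|/3$ sites, and every other component has at most $|V|-|A|\le(1-1/q)|V|$ sites. □

A list of moves leaves a *residual problem*. Its sites are those neither opened nor closed. Its sets are the members of $\mathcal L$ that contain no opened site, restricted to the residual sites. Its *components* are those of the graph in which two residual sites are adjacent if they belong to a common residual set. Put

$$\Lambda=q+q^2\left\lceil\eta^{-1}\ln\big(n^2(n+1)^{(w+2)^2}\big)\right\rceil=q^{O(1)}.$$

**Lemma 4.** *For every $S\subseteq V$ there is a list of at most $\Lambda$ moves, all agreeing with $S$, whose residual components have at most $(1-1/q)|V|$ sites each.*

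**Proof.** Take $\mathcal P$ and $F$ from Lemma 3. Open or close each site of $F$ according to $S$.

Consider two nonadjacent blocks. No nonempty set of links between them is spread. Thus, as long as any of these links survive, some move agreeing with $S$ destroys more than an $\eta$ fraction of the survivors. There are at most $n^2|\mathcal L|$ links, so $\lceil\eta^{-1}\ln(n^2|\mathcal L|)\rceil$ moves destroy them all. Do this for every nonadjacent pair of blocks. By Lemma 1, at most $\Lambda$ moves are used.

Two residual sites in a common residual set give a link that has not been destroyed. They therefore lie in equal or adjacent blocks, neither of which is in $F$. Hence every residual component lies within a component of $\Gamma(\mathcal P)-F$. □

**Proof of Theorem 1.** Let $\Phi(V,\mathcal L,s)$ be the minimum of (1) over the sets $S\subseteq V$ with $|S|=s$. We compute it for all $s$ together. The case $|V|=1$ is immediate.

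Otherwise enumerate all lists of at most $\Lambda$ moves. Discard a list if it both opens and closes some site, or if it leaves a component with more than $(1-1/q)|V|$ sites. For a remaining list, let $X$ be the set of opened sites, and let $(V_1,\mathcal L_1),\dots,(V_z,\mathcal L_z)$ be the residual components with their nonempty residual sets. Equal restrictions are merged and their penalties added. Let $\pi$ be the total penalty of the sets whose sites have all been closed. The best set of size $s$ consistent with the list has value

$$\sum_{j\in X}f_j+\pi+\min_{s_1+\dots+s_z=s-|X|}\;\sum_{h=1}^z\Phi(V_h,\mathcal L_h,s_h). \tag{3}$$

Once the components have been solved recursively, (3) is evaluated by the usual dynamic program over $h$. Every finite value of (3) is attained by a set of size $s$. By Lemma 4, an optimal set is consistent with one of the lists. So the minimum of (3) over the lists is $\Phi(V,\mathcal L,s)$. At the top level we minimize over $1\le s\le p$, and an optimal set is recovered by backtracking.

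There are at most $2n+|\mathcal L|^t=2^{q^{O(1)}}$ moves, by Lemma 1. Hence there are $2^{q^{O(1)}}$ lists, each causing at most $n$ recursive calls. The depth of the recursion is at most $1+q\ln n$. The total effort after forming (1) is $2^{q^{O(1)}}$, which is the stated bound.

Finally, the proof uses the width only for hidden matchings with at most $q^2$ pairs. If $w$ is unknown, try $w=1,2,\dots$. For each value, enumerate these matchings and test whether their graphs have treewidth at most $w$, in time $n^{O(w)}$ each [1]. Use the first value that passes. It is at most the true width, and the tests fit within the same time bound. □

## 4. The hard structures

We use three published results.

- A graph of treewidth $w$ has a square grid of side $\Omega(w^{\delta_0})$ as a minor, for an absolute constant $\delta_0>0$ [7].
- A planar graph with $k$ nodes and maximum degree at most 4 has a subdivision contained in a grid of side $O(k)$, and this can be found in polynomial time [22].
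- Subdividing an edge twice increases $\tau$ by exactly one [18].

**Proof of Theorem 2.** Choose a matching $M$ hidden in $\mathcal F_n$ such that $G=G(M)$ has treewidth $w_n$. Let $U$ be the set of its ends. The advice consists of $M$, its sets $L_h$, and a model in $G$ of the grid minor above. Every node of degree 3 in $G$ belongs to $U$ and has two line edges and one matching edge.

We may assume that $H$ has an edge. Form $H'$ by replacing each edge $uv$ with four new nodes $x,y,z,x'$ and the edges

$$ux,\quad xy,\quad xz,\quad yz,\quad yx',\quad zx',\quad x'v.$$

Also attach leaves so that every original node has degree 3. The graph $H'$ is planar, has maximum degree 3, and has size linear in that of $H$.

For $\delta=\delta_0/2$ and large $w_n$, we can therefore find $H'$ as a minor of $G$. Since its degrees are at most 3, pruning the branch sets gives a subdivision of $H'$ in $G$. Identify the nodes of $H'$ with their images. All its nodes of degree 3 belong to $U$.

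For an edge $uv$ of $H$, consider the three routes

$$u,x,y,x',v;\qquad u,x,y,z,x',v;\qquad u,x,z,y,x',v.$$

They use the three different pairs of edges at $y$. Keep the route that uses both line edges at $y$. The retained routes and the original nodes form a subdivision of $H$ in $G$.

Declare the sites of $U$ on this subdivision *active*. They divide each route into segments. A segment is either a single matching edge or an interval of the line with no active site in its interior. If a route has an even number of segments, declare its node $y$ inactive. This merges two intervals into one. Now the route of each edge $e$ has an odd number $2s_e+1$ of segments.

Give opening cost 1 to the active sites and $n+1$ to the others, and take $p=n$. Create one customer for each segment. Its cost is zero on the corresponding set $L_h$ or interval, and $n+1$ elsewhere. All level sets belong to $\mathcal F_n$. Each zero-cost set contains exactly two active sites, the ends of its segment.

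Opening all active sites costs at most $n$, so an optimal solution incurs no cost equal to $n+1$. It is therefore a minimum node cover of the graph obtained from $H$ by subdividing each edge $e$ exactly $2s_e$ times. Its value is $\tau(H)+\sum_e s_e$. □

**Proof of the Corollary.** Part 1 follows from Theorem 1, since $K=n^{o(1)}$ when $w\le w_n=n^{o(1)}$. For part 2, apply Theorem 2 to a graph with $k$ nodes, taking $n=\lceil k^{1/(\varepsilon\delta)}\rceil$.

For part 3 it remains to prove necessity. If $w_n$ is not $n^{o(1)}$, then $w_n\ge n^\varepsilon$ for some $\varepsilon>0$ and infinitely many $n$. For these $n$, put $k=\lfloor n^{\varepsilon\delta}\rfloor$. An algorithm with the stated running time, combined with Theorem 2, gives circuits of size $2^{k^{o(1)}}$ for Node Cover on $k$ nodes. This contradicts (A). □

**Remarks**

1. Theorem 1 does not require $\mathcal L$ to contain the intervals. Theorem 2 does. A family of disjoint pairs can have large width, although its covering problem is easy.

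2. Under (A), the bound in part 1 of the Corollary cannot be replaced by a polynomial or quasi-polynomial one. The second example below, with $b=\lceil2^{\sqrt{\log n}}\rceil$, has $w_n=\Theta(b)=n^{o(1)}$. By Theorem 2, a quasi-polynomial algorithm for it would give quasi-polynomial circuits for Node Cover. The complexity for bounded $w$ is left open.

## 5. Special cases

We illustrate the criterion with two structures that are not unimodal. In both, only the hidden matchings have to be examined.

The first comes from economic lot-sizing with period-dependent backlogging. The example in [15] has the same unit production cost in all periods. Let that cost instead be an arbitrary $r_j\ge0$ in period $j$. Take holding rates $h_j\ge0$ and demand-specific backlogging rates $\beta_i\ge0$. The unit cost of meeting the demand of period $i$ from period $j$ is

$$P_{ij}=\begin{cases}r_j+h_j+\dots+h_{i-1},&j\le i,\\ r_j+\beta_i(j-i),&j>i.\end{cases}$$

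These rows can have any number of modes. For $i<i'$, however, $P_{ij}-P_{i'j}$ is nondecreasing in $j$ up to $i'$ and linear afterwards.

Suppose that two pairs of a hidden matching interleave, say $a<a'<b<b'$, and come from level sets at levels $t$ and $t'$. The difference of the two rows is then less than $t-t'$ at $a$ and $b$, and greater than $t-t'$ at $a'$ and $b'$. This is impossible for a function with two monotone pieces. A pair that comes from an interval is consecutive in $U$ and interleaves with no other pair. Thus every $G(M)$ is outerplanar and $w\le2$, even after arbitrary unimodal customers are added. Theorem 1 applies, and under (A) this model is not NP-hard.

The second structure is bimodal. Fix $b=b(n)$ with $2\le b\le n/2$. Allow all intervals, and all sets $I\cup(I+b)$ where $I$ and $I+b$ are intervals in $V$. Such a set describes a customer with two equally acceptable neighborhoods at displacement $b$. We claim that

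$$w_n=\Theta\big(\min\{b,\;n/b\}\big).$$

For the lower bound, write the sites in rows of length $b$ and choose pairs $\{j,j+b\}$ in a checkerboard pattern. This matching is hidden, and its graph contains a wall of side $\Omega(\min\{b,n/b\})$.

For the upper bound, we use the fact that treewidth is at most cutwidth [8]. A pair $a<a'$ of a hidden matching is either consecutive in $U$, or satisfies $I\cap U=\{a\}$ and $a'\in I+b$ for an interval $I$ with $|I|<b$. In the second case $a'-a<2b$. So in the natural order of the sites, every cut is crossed by $O(b)$ edges.

Now order the sites by residue modulo $b$, and consider the cut after residue $x$. Associate an interval with each edge that crosses it. For a line edge or a consecutive pair, take the interval between its ends. For any other pair take $I$, which contains both $a$ and $a'-b$. This interval contains a site $j$ of residue $0$ or $x$. The edge is then incident with $j$, or with the nearest site of $U$ on one side of $j$. There are $O(n/b)$ such sites $j$, and all degrees are at most 3, so $O(n/b)$ edges cross the cut. A cut inside a residue class adds only $O(n/b)$ edges. This proves the claim.

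Consequently this bimodal problem is NP-hard under nonuniform reductions when both $b$ and $n/b$ are at least $n^\varepsilon$. It is solvable in $O(mn^2)+2^{n^{o(1)}}$ operations when either is $n^{o(1)}$.
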